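# Regression for associated and truncated data without Woodroofe's condition: the case of first-order autoregressive errors

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Regression under random left truncation is usually studied under Woodroofe's condition, which requires that the truncation variable can fall below every value of the response. For independent data, the regression function is in general not identifiable without it. We show that the condition can be dropped when the additive errors form an associated first-order autoregression, independent of the covariates. The autoregressive coefficient, the innovation law and the truncation law are unknown. The observations are recorded in order but without dates. If every covariate value can be observed, a continuous regression function, the whole error law and the truncation probability are identified. For bounded errors and geometrically decorrelating associated covariates with a density bounded above and below, we estimate an $s$-smooth regression function at the strong uniform rate $n^{-s/(2s+d)+o(1)}$. This is the optimal exponent for complete data, however small the visible upper part of the error distribution is.

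**KEYWORDS** Association; autoregressive errors; identifiability; nonparametric regression; random left truncation; rate of convergence

## 1. Introduction

Let $Y$ be a real response with distribution function (df) $F$, let $X$ be a covariate in $[0,1]^d$, and let
$$m(x):=\mathbb E(Y\mid X=x).$$
In the random left truncation (RLT) model, a subject is recorded only when $Y\ge T$, where $T$ is an independent random variable (rv) with df $G$. The other subjects leave no trace, and even their number is unknown.

Write $a_F$ and $a_G$ for the lower endpoints of $F$ and $G$. Woodroofe (1985) observed that recovering $F$ from an independent sample requires $a_G\le a_F$. Otherwise the mass below $a_G$ can be moved at will, which changes the mean but not the law of the data.

Kernel regression in the RLT model has been developed under this restriction. Ould Saïd and Lemdani (2006) treated independent data, and Liang, Li, and Qi (2009) treated strongly mixing data. Guessoum and Hamrani (2017) obtained a strong uniform rate for bounded responses that are associated in the sense of Esary, Proschan, and Walkup (1967), assuming $a_G<a_F$. Recent doubly robust methods also impose a positivity condition of this kind (Wang, Ying, and Xu 2024, Assumption 5).

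Less is known when the lower tail is never seen. With independent additive errors and a fixed truncation point, the shape of $m$ can be recovered, but its level needs further restrictions, such as a sufficiently large range of $m(X)$; see Lewbel and Linton (2002) and Chen (2010). Partly hidden autoregressions have been studied with Gaussian innovations and known dates (Zeger and Brookmeyer 1986; Plevrakis 2021).

Two results from other areas suggest that dependence may supply the missing information. Kwaśnicki (2020) proved that a random walk which visits the positive half-line is determined by the restrictions of its one-dimensional laws to that half-line. Gassiat and Rousseau (2016) showed that serial dependence identifies nonparametric translation mixtures.

We consider the basic example of associated errors, an autoregression of order one with a positive coefficient and an arbitrary innovation law. Such errors need not be strongly mixing (Andrews 1984). We prove that Woodroofe's condition is then unnecessary for identification. For bounded errors, under standard conditions on the design, its failure does not even change the exponent of the convergence rate. We know of no earlier result of either kind with an unknown innovation law and unobserved dates.

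Section 2 presents the model and the estimators, and Section 3 states the assumptions and results. Section 4 works through an example and Section 5 concludes. The proofs are in the appendix.

## 2. Model and estimators

Let $(X_t)$, $(e_t)$ and $(T_t)$, $t\in\mathbb Z$, be three mutually independent sequences. The covariates are strictly stationary. The $T_t$ are i.i.d. with df $G$. The $e_t$ are i.i.d., nondegenerate and centred. We assume that
$$Y_t=m(X_t)+\varepsilon_t,\qquad \varepsilon_t=\sum_{j\ge0}\phi^je_{t-j}=\phi\varepsilon_{t-1}+e_t,\qquad 0<\phi<1. \tag{1}$$
The errors are nondecreasing functions of independent rvs, so they are associated. Let $H$ be their df, let $b\in(0,\infty]$ be its upper endpoint, and put $\alpha:=\mathbb P(Y_0\ge T_0)$. The value $d=0$ denotes the model without covariates, in which $m$ is a number.

The data are the triplets $(X_t,Y_t,T_t)$ with $1\le t\le N$ and $Y_t\ge T_t$, listed in order of occurrence. Neither the dates $t$ nor $N$ are recorded. In particular, the list does not show where subjects are missing.

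Fix a level $\tau$ and a margin $\Delta>0$, and *keep* the observations with $T_t\le\tau\le Y_t$. Let $n$ be their number and $t_1<\dots<t_n$ their unknown dates. With the constants $s$, $\phi_0$ and $A$ of Section 3, set
$$\lambda_n:=\frac{2\log n}{\Delta},\qquad \bar\lambda_n:=\frac{\lambda_n}{\phi_0},\qquad h_n:=\frac1{\lceil n^{1/(2s+d)}\rceil},\qquad r_n:=n^{-s/(2s+d)}.$$

**The shape of $m$.** Divide $[0,1]^d$ into cubes of side $h_n$. On each cube $Q$, let $\tilde m_n$ be a polynomial $R$ of degree less than $s$ that minimises
$$\sum_{i:\,X_{t_i}\in Q}e^{\lambda_nY_{t_i}}\{Y_{t_i}-R(X_{t_i})\}^2. \tag{2}$$
The exponential weight replaces the usual inverse probability weight and makes the hidden responses negligible. Girard and Jacob (2008) used large powers in a similar way to estimate frontiers. The function $\tilde m_n$ estimates $m$ plus an unknown constant, and the main difficulty is to find that constant.

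**The level of $m$.** Let $\omega=(p,\varphi,\nu)$, where $0<p\le1$, $0<\varphi<1$, and $\nu$ is a law that is bounded above and has a finite mean. Let $(W_t)$ be the stationary autoregression with coefficient $\varphi$ and innovation law $\nu$. For $\theta,\lambda\ge0$, define
$$M(\theta):=\mathbb Ee^{\theta W_0},\qquad \mu(\theta):=\frac{M'(\theta)}{M(\theta)},\qquad f_\theta(w):=\{w-\mu(\theta)\}e^{\theta w},$$
$$u_\lambda(w):=\sum_{k\ge1}\beta_kf_{\varphi^k\lambda}(w),\qquad \beta_k:=p\,\varphi^k\frac{M(\lambda)}{M(\varphi^k\lambda)}. \tag{3}$$

The transition operator $P$ of $(W_t)$ maps $e^{\theta w}/M(\theta)$ to $e^{\varphi\theta w}/M(\varphi\theta)$. Differentiating in $\theta$ gives $u_\lambda=p\sum_{k\ge1}P^kf_\lambda$. Hence, if the $B_t$ are i.i.d. Bernoulli$(p)$ and independent of $(W_t)$, then
$$Z_t:=B_tf_\lambda(W_t)+u_\lambda(W_t)-u_\lambda(W_{t-1}) \tag{4}$$
is a martingale difference sequence.

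We apply this to shifted errors $W_t$, with $B_t:=\mathbb I\{T_t\le\tau\}$ and $p=G(\tau)$. Summing between two kept dates gives
$$f_\lambda(W_{t_{i+1}})+u_\lambda(W_{t_{i+1}})-u_\lambda(W_{t_i})=\sum_{t_i<t\le t_{i+1}}Z_t-\sum_{t_i<t<t_{i+1}}B_tf_\lambda(W_t). \tag{5}$$
The last sum involves only low values of $W_t$, where $f_\lambda$ is exponentially small in $\lambda$. The left-hand side does not involve the length of the gap.

For a probability measure $\Pi$ on $\mathbb R^2$, we therefore put
$$\Gamma_n(\omega,\Pi):=\sup_{\lambda_n\le\lambda\le\bar\lambda_n}\ \sup_a\left|\int a(w)\{f_\lambda(z)+u_\lambda(z)-u_\lambda(w)\}\,\Pi(\mathrm dw,\mathrm dz)\right|,$$
$$\sigma_n(\omega):=\frac1p+\sup_{0\le\theta\le\bar\lambda_n}\left\{M(\theta)+\frac1{M(\theta)}\right\},$$
where $a$ ranges over the 1-Lipschitz functions from $\mathbb R$ to $[-1,1]$.

Let $\hat W_i:=Y_{t_i}-\tilde m_n(X_{t_i})$, and let $\hat\Pi_n$ be the empirical law of the pairs $(\hat W_i,\hat W_{i+1})$, $i<n$. Let $\Omega$ be the set of parameters with $\varphi\in[\phi_0,1-\phi_0]$ whose stationary law is supported in $[-2A,2A]$. Choose $\hat\omega_n=(\hat p,\hat\varphi,\hat\nu)\in\Omega$ measurably so as to minimise, up to $1/n$,
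$$\Gamma_n(\omega,\hat\Pi_n)+r_n\sigma_n(\omega). \tag{6}$$
Hats will denote quantities computed from $\hat\omega_n$. Our estimators of $m$ and $N$ are
$$\hat m_n(x):=\tilde m_n(x)+\hat\mu(0),\qquad \hat N:=\frac{\sum_{i\le n}e^{\lambda_n\hat W_i}}{\hat p\,\hat M(\lambda_n)}. \tag{7}$$
We estimate $H$ by the df $\hat H_n$ of the fitted stationary law, centred at its mean.

## 3. Assumptions and main results

Identification requires two assumptions.

- **(X)** The sequence $(X_t)$ is ergodic, $X_0$ has support $[0,1]^d$, and $m$ is continuous.
- **(V)** $a_G<\min_xm(x)+b$.

For the convergence rate we use the following ones.

- **(E)** $|\varepsilon_0|\le A$ a.s. and $\phi_0\le\phi\le1-\phi_0$, for given $A$ and $\phi_0>0$.
- **(T)** $G(\tau)>0$ and $\tau+\Delta\le\min_xm(x)+b$.
- **(R)** The sequence $(X_t)$ is associated, and $\sum_{k,l}\operatorname{cov}(X_{0,k},X_{t,l})\le\gamma_0e^{-\gamma t}$ for $t\ge1$, with $\gamma_0,\gamma>0$.
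- **(D1)** $X_0$ has a density bounded away from zero and infinity on $[0,1]^d$.
- **(D2)** $m$ is Hölder of order $s>0$: its derivatives of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$.

**Remark 3.1:** Assumption **V** says that at each covariate value some upper part of the response distribution is visible. The hidden part may have any probability less than one. Under **V**, a pair $(\tau,\Delta)$ satisfying **T** always exists. No density is required of $G$ or of the innovations. The estimator takes $s$, $A$, $\phi_0$, $\tau$ and $\Delta$ as given.

The first theorem allows bounded or unbounded errors.

**Theorem 3.1:** *Suppose that two specifications of model (1) satisfy **X** and **V** and give the same law to the infinite sequence of observed triplets. Then they have the same $m$, the same $\phi$, the same innovation law and the same $\alpha$.*

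Our main result shows that the unseen part of the distribution costs nothing in the exponent.

**Theorem 3.2:** *In model (1), under assumptions **E**, **T**, **R** and **D1–D2**, almost surely as $N\to\infty$, we have $\liminf n/N>0$ and*
$$\sup_{x\in[0,1]^d}|\hat m_n(x)-m(x)|+|\hat\varphi-\phi|+\left|\frac{\hat N}{N}-1\right|\le n^{-s/(2s+d)+o(1)}.$$
*Moreover, $\sup_y|\hat H_n(y)-H(y)|\to0$ a.s. Without covariates, the displayed rate is $n^{-1/2+o(1)}$.*

The last theorem shows that association alone is not enough, and that the exponent is optimal in the minimax sense.

**Theorem 3.3:**

*(i) Replace the errors in (1) by $\sum_{j=0}^qa_je_{t-j}$, where $q\ge0$ and $a_0,\dots,a_q>0$. Let $a_G>-\infty$. Then there are specifications with bounded errors and constant $m$, all satisfying **V** and giving the same law to the data, among which $m$ is unbounded below.*

*(ii) In model (1), let the $X_t$ be i.i.d. uniform, and let the innovations have a compactly supported density whose square root is Lipschitz on $\mathbb R$. There is $c>0$ such that, for every $G$ and all large $N$,*
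$$\inf_{\check m}\ \sup_m\ \mathbb P\left(\sup_x|\check m(x)-m(x)|\ge cN^{-s/(2s+d)}\right)\ge\frac14.$$
*The supremum is over the nonnegative functions in the unit Hölder ball of order $s$. The estimators $\check m$ may use the complete data.*

**Remark 3.2:** Guessoum and Hamrani (2017, Theorem 3.3) obtain the rate
$$\sqrt{\frac{\log n}{nh_n^d}}\vee\left(\frac{\log\log n}{n}\right)^{\theta}\vee h_n^2$$
under $a_G<a_F$. Its exponent is at most $2/(4+d)$. For $s=2$, Theorem 3.2 reaches this exponent with no relation between $a_G$ and $a_F$. Their theorem allows more general associated responses, and Theorem 3.3(i) shows that ours cannot hold in that generality.

## 4. An example

This example shows how the order of the observations reveals the hidden tail. Take $d=0$, $T_t=0$ and $\phi=1/2$. For an integer $l\ge1$, let $Y_t=1-U_t$, where
$$U_t=\tfrac12U_{t-1}+2^{l-1}\xi_t$$
and the $\xi_t$ are fair Bernoulli rvs. Then $Y_t$ is uniform on $[1-2^l,1]$, so $m=1-2^{l-1}$ and $\alpha=2^{-l}$.

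The stationary law of one observation is uniform on $[0,1]$ for every $l$. With independent responses having the same marginal law, nothing could be learnt about $l$.

Now let $U$ and $U^+$ correspond to consecutive observations. If no subject is lost between them, then $U^+=U/2$. Otherwise at least $l$ subjects are lost, and the shortest interruption gives $U^+=2^{-l-1}U+1/2$. Longer interruptions give smaller slopes. The pairs $(U,U^+)$ thus lie on lines whose second largest slope is $2^{-l-1}$, and this slope determines $m$.

For general innovations the lines are blurred and overlap. The terms of the series (3) take their place, and Lemma A.2 separates these terms.

## 5. Conclusion

For associated autoregressive errors of order one, any visible upper part of the response distribution determines the regression function and the whole error law, even without dates. For bounded errors, under our design assumptions, the regression function is estimable with the complete-data exponent.

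The results are asymptotic. The factor $n^{o(1)}$ depends on the error law and on $\Delta$, and it may be very large. We have not studied the computation of (6) or its finite sample behaviour, and we give no rate for unbounded errors. Another open question is whether identification holds for all linear processes with nonnegative coefficients, infinitely many of which are positive.

## Appendix. Proofs

The positive constants $c$ and $C$ may depend on the model and may change from line to line. We write $x_n\preceq y_n$ if, for every $\delta>0$, $|x_n|\le n^\delta y_n$ for all large $n$. Such bounds are uniform in $\lambda\in[\lambda_n,\bar\lambda_n]$. For a polynomial $R$, $\|R\|_1$ is the sum of the absolute values of its coefficients.

Three of our devices have known antecedents. The martingale (4) comes from a Poisson equation, as in Gordin and Lifšic (1978). Fitting such an equation with instruments is the idea of least-squares temporal difference learning (Bradtke and Barto 1996). Separating exponentials by annihilating polynomials goes back to Prony's method.

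**Lemma A.1:** *There is $C_1$ such that, for every $J\ge2$ and every real polynomial $R$ of degree at most $J$,*
$$\mathbb E\big[R(\varepsilon_0)^2\,\mathbb I\{|\varepsilon_0|\le C_1\}\big]\ge J^{-C_1J}\|R\|_1^2.$$

**Proof:** Choose $D$ such that $\mathbb P(|\varepsilon_0|\le D)>0$ and the law of $e_0$ given $|e_0|\le D$ is nondegenerate. Let $\bar\varepsilon$ have the stationary law of the autoregression with these conditioned innovations. Then $|\bar\varepsilon|\le D_1:=D/(1-\phi)$. Put $q(x):=\sup_z\mathbb P(z\le\bar\varepsilon\le z+x)$.

There are $x_0>0$ and $q_0<1$ such that a conditioned innovation falls in any given interval of length $2x_0$ with probability at most $q_0$. Take $l\ge1$ with $2D_1\phi^l\le x_0$. Write $\bar\varepsilon=S+\phi^l\bar\varepsilon^*$, where $\bar\varepsilon^*$ is a copy of $\bar\varepsilon$ independent of $S$.

For $x\le x_0$, the event $z\le\bar\varepsilon\le z+x$ confines $S$ to an interval of length $2x_0$, which has probability at most $q_0$. Conditioning on $S$ gives $q(x)\le q_0\,q(x\phi^{-l})$. By iteration,
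$$q(x)\le Cx^c. \tag{A1}$$

Choose $x=J^{-C}$ such that $q(4x)\le1/(2J)$, and then $k=O(\log J)$ such that $(D+D_1)\phi^k\le x$. The event
$$\{|e_0|,\dots,|e_{1-k}|\le D,\ |\varepsilon_{-k}|\le D\}$$
has probability at least $J^{-C}$. Given this event, $|\varepsilon_0|\le D+D_1$, and $\varepsilon_0$ can be coupled with $\bar\varepsilon$ at distance at most $x$.

Thus, with conditional probability at least $1/2$, $\varepsilon_0$ is at distance at least $x$ from every complex root $z_j$ of $R$. In that case $|\varepsilon_0-z_j|\ge cx(1+|z_j|)$ for all $j$. If $a$ is the leading coefficient of $R$, then $\|R\|_1\le|a|\prod_j(1+|z_j|)$. Hence $|R(\varepsilon_0)|\ge(cx)^J\|R\|_1$, and the lemma follows. ■

In the next two lemmas, $b<\infty$, $\phi\in[\phi_0,1-\phi_0]$, and $n$ is a deterministic index. Let $b_n\le b$ with $b_n\to b$, and put
$$W_t:=\varepsilon_t-b_n,\qquad I:=[-A_1,\,b-b_n],$$
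where $A_1\ge\Delta$ is fixed. Let $\omega_n$ be the parameter of $(W_t)$, with a fixed $p>0$. For every $\delta>0$,
$$e^{-\theta\delta}\,\mathbb P(\varepsilon_0\ge b-\delta)\le M(\theta)\le e^{\theta(b-b_n)}.$$
Therefore $\sigma_n(\omega_n)\preceq1$. Also $e^{\theta w}\preceq1$ uniformly for $w\in I$ and $0\le\theta\le\bar\lambda_n$.

Put $\varrho:=(1-\phi_0)^{1/4}$. We call
$$V(w)=\sum_{j\ge1}(\xi_j+\zeta_jw)e^{\theta_jw}$$
a *lacunary sum* if its nodes satisfy $0\le\theta_j\le\bar\lambda_n\varrho^j$ and $\|\mathcal L\|:=\sum_j(|\xi_j|+|\zeta_j|)<\infty$. Repeated nodes are allowed. We attach to it the functional and the seminorm
$$\mathcal Lg:=\sum_j\{\xi_jg(\theta_j)+\zeta_jg'(\theta_j)\},\qquad \|V\|_*^2:=\mathbb E\big[V(W_0)^2\,\mathbb I\{W_0\ge-\Delta/4\}\big].$$
Thus $V(w)=\mathcal L(e^{\theta w})$. Finally, let
$$K:=\lceil(\log n)^{3/5}\rceil,\qquad |g|_K:=\max_{l\le2K+1}\ \sup_{[0,\bar\lambda_n]}|g^{(l)}|.$$

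**Lemma A.2:** *Uniformly over lacunary sums $V$ and smooth functions $g$,*
$$\mathcal Lg\preceq\big(\|V\|_*+\|\mathcal L\|/n\big)\,|g|_K.$$

**Proof:** Fix $0<\delta<\min(1,\Delta/8)$. Choose a power $\kappa$ of $\phi$ that is of order $\exp\{-(\log n)^{1/4}\}$. By (1), $W_0=S+\kappa\varepsilon^*$, where $\varepsilon^*$ has df $H$ and is independent of $S$.

Since $S\to\varepsilon_0-b$ in probability, $\liminf_n\mathbb P(|S|\le\delta)>0$. For large $n$, there is therefore $w_0\in[-\delta,\delta]$ such that
$$\mathbb E\big[V(w_0+\kappa\varepsilon^*)^2\,\mathbb I\{|\varepsilon^*|\le C_1\}\big]\le C_\delta\|V\|_*^2.$$
We have
$$V(w_0+\kappa y)=\sum_{l\ge0}\mathcal L(\theta^le^{\theta w_0})\frac{(\kappa y)^l}{l!},\qquad |\mathcal L(\theta^le^{\theta w_0})|\le\|\mathcal L\|(l+2)\bar\lambda_n^le^{\delta\bar\lambda_n}.$$

Let $J:=\lceil(\log n)^{4/5}\rceil$. For $|y|\le C_1$, the terms with $l>J$ sum to at most $\|\mathcal L\|/n$, because $J\log(1/\kappa)$ is of order $(\log n)^{21/20}$. Apply Lemma A.1 to the remaining polynomial. Since $J^{C_1J}$, $\kappa^{-2K}$ and $(2K)!$ are all $n^{o(1)}$, we obtain
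$$\max_{l\le2K}|\mathcal L(\theta^le^{\theta w_0})|\preceq\|V\|_*+\|\mathcal L\|/n. \tag{A2}$$

Put $g_0(\theta):=g(\theta)e^{-\theta w_0}$, so that $|g_0|_K\le n^{C\delta+o(1)}|g|_K$. Let $R$ be the Hermite interpolant of $g_0$ at $\theta_1,\theta_1,\dots,\theta_K,\theta_K$. The divided differences of $g_0$ of order at most $2K+1$ are bounded by $|g_0|_K$. Newton's formula then gives
$$\|R\|_1\le2K(1+\bar\lambda_n)^{2K}|g_0|_K\preceq|g_0|_K$$
and
$$g_0(\theta)-R(\theta)=g_1(\theta)\prod_{j\le K}(\theta-\theta_j)^2,\qquad |g_1|,\,|g_1'|\le|g_0|_K.$$

The function $g_0-R$ and its derivative vanish at $\theta_1,\dots,\theta_K$. For $i>K\ge j$, we have $|\theta_i-\theta_j|\le\bar\lambda_n\varrho^j$. So at each remaining node, both are bounded by
$$(2K+1)\bar\lambda_n^{2K}\varrho^{K^2}|g_0|_K.$$
The factor in front of $|g_0|_K$ is eventually smaller than any negative power of $n$.

Now write $\mathcal Lg=\mathcal L(Re^{\theta w_0})+\mathcal L((g_0-R)e^{\theta w_0})$, and apply (A2) to the first term. This proves the bound with an extra factor $n^{C\delta}$, where $C$ does not depend on $\delta$. As $\delta$ is arbitrary, the lemma follows. ■

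Let $\psi$ be the continuous function that is $0$ on $(-\infty,-\Delta/2]$, is $1$ on $[-\Delta/4,\infty)$, and is linear in between. Put
$$g_v(w,z):=\psi(w)\psi(z)\{v(z)-v(w)\}^2,\qquad \mathcal E(v):=\mathbb E\,g_v(W_0,W_1).$$
The next lemma is the stability estimate behind Theorems 3.1 and 3.2.

**Lemma A.3:** *Let $\eta_n=n^{-\rho}$ with $0<\rho\le1/2$. Let $\hat\omega_n$ be parameters with $\hat\varphi\in[\phi_0,1-\phi_0]$ and $\sigma_n(\hat\omega_n)\preceq1$. Suppose that $\hat\mu$ is bounded on $[0,\infty)$ and Lipschitz on $[1/2,\infty)$, uniformly in $n$. Let $\Pi_n$ be probability measures on $I^2$ such that:*

*(a) the total variation distance between the two marginals is $O(1/n)$;*

*(b) $1\preceq\int e^{\lambda z}\,\mathrm d\Pi_n$;*

*(c) for every $v\in C^1(I)$,*
$$\mathcal E(v)\le C\int\{v(z)-v(w)\}^2\,\mathrm d\Pi_n+Cn^{-1/9}\sup_I|v'|^2;$$

*(d) $\Gamma_n(\omega_n,\Pi_n)+\Gamma_n(\hat\omega_n,\Pi_n)\preceq\eta_n$.*

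*Then*
$$|\hat\varphi-\phi|+|\hat p-p|+\sup_{1\le\theta\le\bar\lambda_n}|\hat\mu(\theta)-\mu(\theta)|\preceq\eta_n.$$

**Proof:** For both parameters, the functions $f_\lambda$, $u_\lambda$ and their first derivatives are $\preceq1$ on $I$.

*Step 1: large arguments.* Take $a=1$ in (d). By (a), the integrals of $f_\lambda(z)$ and $\hat f_\lambda(z)$ are $\preceq\eta_n$. The difference of these two functions is $\{\hat\mu(\lambda)-\mu(\lambda)\}e^{\lambda z}$. So (b) gives
$$|\hat\mu(\lambda)-\mu(\lambda)|+\sup_I|\hat f_\lambda-f_\lambda|\preceq\eta_n. \tag{A3}$$

*Step 2: an upper bound for $\mathcal E(v)$.* Put
$$v:=u_\lambda-\hat u_\lambda-u_\lambda(0)+\hat u_\lambda(0),\qquad \ell:=\sup_I|v'|.$$
By (d) and (A3), $\int a(w)\{v(z)-v(w)\}\,\mathrm d\Pi_n\preceq\eta_n$ uniformly in $a$. If $\ell>0$, we may take $a=v/(C\ell)$ on $I$. Now use the identity
$$\{v(z)-v(w)\}^2=v(z)^2-v(w)^2-2v(w)\{v(z)-v(w)\}.$$
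Together with (a) and (c), it gives
$$\mathcal E(v)\preceq\eta_n\ell+n^{-1/9}\ell^2. \tag{A4}$$

*Step 3: a lower bound for $\mathcal E(v)$.* The innovation $W_1-\phi W_0$ is independent of $W_0$. With probability bounded away from zero, it lies in
$$[-(1-\phi)\Delta/4,\ (1-\phi)(b-b_n)].$$
For $y$ in this interval, the map $w\mapsto\phi w+y$ sends each of $I$ and $[-\Delta/4,b-b_n]$ into itself. Hence, for at least one such $y$, the function $V(w):=v(\phi w+y)-v(w)$ satisfies $\|V\|_*^2\le C\mathcal E(v)$.

The nodes of $V$ are $\lambda\phi^k$, $\lambda\hat\varphi^k$, $\lambda\phi^{k+1}$ and $\lambda\phi\hat\varphi^k$, for $k\ge1$. Listed in groups of four, they make $V$ a lacunary sum with $\|\mathcal L\|\preceq1$. Lemma A.2 with $g(\theta)=\theta e^{\theta w}$, $w\in I$, gives
$$\sup_I|V'|\preceq\mathcal E(v)^{1/2}+1/n.$$
Since $V'(w)=\phi v'(\phi w+y)-v'(w)$, we have $(1-\phi)\ell\le\sup_I|V'|$. Thus $\ell^2\preceq\mathcal E(v)+n^{-2}$. Combining this with (A4) gives $\ell\preceq\eta_n$.

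The function $v$ is itself a lacunary sum, with one node at zero. A second application of Lemma A.2 shows that, whenever $g(0)=0$ and $|g|_K\preceq1$,
$$\sum_{k\ge1}\beta_k(g'-\mu g)(\lambda\phi^k)-\sum_{k\ge1}\hat\beta_k(g'-\hat\mu g)(\lambda\hat\varphi^k)\preceq\eta_n. \tag{A5}$$

*Step 4: the autoregressive coefficient.* Fix a Gevrey function $\chi$ that equals one near $1$ and has compact support in $(1-\phi_0,(1-\phi_0)^{-1})$. Thus $\sup|\chi^{(l)}|\le(Cl)^{Cl}$ for $l\ge1$. The functions $\chi_x:=\chi(\cdot/x)$ satisfy $|\chi_x|_K\preceq1$ uniformly for $x\ge1$.

Let $x:=\lambda\max(\phi,\hat\varphi)$ and $y:=\lambda\min(\phi,\hat\varphi)$. No node other than $x$ and $y$ lies in the support of $\chi_x$. Both $\beta_1$ and $\hat\beta_1$ are at least $n^{-o(1)}$. Apply (A5) to
$$\chi_x(\theta)(\theta-y)^2(\theta-x)\qquad\text{and}\qquad\chi_x(\theta)(\theta-y)^2.$$
The first choice gives $(x-y)^2\preceq\eta_n$, so $x-y\to0$. The second gives $(x-y)\{2+O(x-y)\}\preceq\eta_n$. Hence $|\hat\varphi-\phi|\preceq\eta_n$.

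*Step 5: moderate arguments.* Every $x\in[1,\lambda_n]$ can be written as $x=\lambda\phi^k$ with $\lambda\in[\lambda_n,\bar\lambda_n]$ and $1\le k=O(\log\log n)$. Put $\hat x:=\lambda\hat\varphi^k$, so that $|\hat x-x|\preceq\eta_n$. For large $n$, the only nodes in the support of $\chi_x$ are $x$ and $\hat x$, and $\chi_x=1$ near both.

Applying (A5) to $\chi_x(\theta)(\theta-x)$ and to $\chi_x$ gives
$$|\beta_k-\hat\beta_k|+|\beta_k\mu(x)-\hat\beta_k\hat\mu(\hat x)|\preceq\eta_n.$$
Here $\beta_k\ge n^{-o(1)}$, since $\phi^k\ge1/\bar\lambda_n$. As $\hat\mu$ is bounded and Lipschitz, $|\hat\mu(x)-\mu(x)|\preceq\eta_n$ uniformly in $x$. Together with (A3), this covers $[1,\bar\lambda_n]$.

Finally, take $x=\lambda_n$ and $k=1$. Comparing
$$\beta_1=p\phi\exp\int_x^\lambda\mu\qquad\text{with}\qquad\hat\beta_1=\hat p\hat\varphi\exp\int_{\hat x}^\lambda\hat\mu$$
gives $|\hat p-p|\preceq\eta_n$. ■

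**Proof of Theorem 3.1:** The sequence $(X_t,e_t,T_t)$ is ergodic, being the product of an ergodic sequence and an i.i.d. one. Long-run frequencies therefore determine the stationary law of an observed triplet. They also determine the stationary law of two consecutive triplets kept by any fixed rule.

In particular, $a_G$ is determined, and so is whether $b$ is finite. When $b$ is finite, the function $m+b$ is the upper boundary of the observed support, so it is determined too. Fix $\tau\in(a_G,\min m+b)$, and let $p=G(\tau)$ in each specification.

*Case $b=\infty$.* Keep the triplets with $T\le\tau\le Y$. Let $(X,Y)$ and $(X^+,Y^+)$ be a stationary consecutive pair, with the first at date $0$. Condition on $X=x$ and $Y>y$, and let $y\to\infty$ through the integers. What follows holds for almost every $x$. The null sets are the same in both specifications, since each latent covariate law is equivalent to the observed one.

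The rv $k:=\min\{t\ge1:B_t=1\}$ is geometric with parameter $p$, and
$$Y_k=\phi^kY_0+m(X_k)-\phi^km(x)+\sum_{j=1}^k\phi^{k-j}e_j.$$
With probability tending to one, the next kept date is $k$. So $Y^+/Y$ converges in law to $\phi^k$, which determines $\phi$ and $p$.

The event $\{Y^+/Y>\phi^{3/2}\}$ asymptotically coincides with $\{k=1\}$. Given this event, the law of $(X^+,Y^+-\phi Y)$ converges to that of
$$\big(X_1,\ m(X_1)-\phi m(x)+e_1\big)\quad\text{given }X_0=x.$$
Since $e_1$ is centred, this determines the law of $e_1$ and the function $m(X_1)-\phi m(X_0)$.

The difference $D$ of the two regression functions thus satisfies $D(X_1)=\phi D(X_0)$ a.s. By stationarity, $\mathbb E|D(X_0)|=\phi\,\mathbb E|D(X_0)|$. Hence $D=0$ by **X**.

*Case $b<\infty$.* Now $W_t:=\varepsilon_t-b$ is a known function of $(X_t,Y_t)$. Choose $\Delta>0$ with $\tau+\Delta\le\min m+b$, and keep the dates with $B_t=1$ and $W_t\ge-\Delta/2$. All these dates are observed. Let $\Pi$ be the stationary law of two consecutive kept values of $W$. It is the same in both specifications.

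We apply Lemma A.3 with $n$ as an auxiliary index, $b_n=b$ and $\Pi_n=\Pi$. The two specifications play the roles of $\omega_n$ and $\hat\omega_n$, and $\phi_0$ is chosen small enough for both.

In each specification $W$ has upper endpoint $0$, so $\sigma_n\preceq1$ and $\mathbb EW_0\le\mu\le0$. Moreover,
$$0\le\mu'(\theta)\le\mathbb E(W_0^2e^{\theta W_0})/M(\theta).$$
The last expression is finite for $\theta>0$, and it is nonincreasing because $W_0\le0$. Thus $\mu$ is Lipschitz on $[1/2,\infty)$.

Condition (a) holds by stationarity. Condition (b) holds because $\Pi(z\ge-\delta)>0$ for every $\delta>0$. Counting only adjacent dates gives $\int\{v(z)-v(w)\}^2\,\mathrm d\Pi\ge p^2\mathcal E(v)$, which proves (c).

For (d), note that $f_\lambda$ and $u_\lambda$ are bounded on $(-\infty,0]$, since $\sum_k\phi^k|w|e^{-\lambda\phi^k|w|}$ is bounded in $w$. Multiply (5) by $a(W_{t_i})$ and average over $i$. The martingale term tends to zero by the strong law for bounded martingale differences. Each nonzero term of the last sum in (5) has $W_t<-\Delta/2$, so it is $O(1/n)$. Since the kept dates have positive frequency, $\Gamma_n=O(1/n)$ for both specifications.

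Letting $n\to\infty$ in Lemma A.3, we find that the two specifications have the same $\phi$, the same $p$, and the same $\mu$ on $[1,\infty)$. By analyticity and $M(0)=1$, they have the same $M$ on $[0,\infty)$. Hence the law of $\varepsilon_0-b$ is determined. Its mean gives $b$, and therefore $m$. The ratio $M(\theta)/M(\phi\theta)$ then gives the innovation law.

In both cases, the long-run proportion of observations with $T_t\le\tau$ and $\varepsilon_t\ge\tau-\min m$ equals
$$p\,\mathbb P(\varepsilon_0\ge\tau-\min m)/\alpha>0.$$
This determines $\alpha$. ■

From now on, the assumptions of Theorem 3.2 hold. We take
$$b_n:=\frac{\mathbb E(\varepsilon_0e^{\lambda_n\varepsilon_0})}{\mathbb Ee^{\lambda_n\varepsilon_0}},\qquad p:=G(\tau),\qquad A_1:=2A+\Delta.$$
Then $b_n\uparrow b$, $\omega_n\in\Omega$, $\mu(\lambda_n)=0$ and $\mu(0)=-b_n$.

By **T**, every date with $B_t=1$ and $\varepsilon_t\ge b-\Delta$ is kept. The ergodic theorem therefore gives $cN\le n\le N$ eventually. For large $n$ it also follows that
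$$B_t=1\text{ and }t\text{ not kept}\quad\Longrightarrow\quad W_t<-\Delta/2\ \text{ and }\ e^{\lambda W_t}\le1/n. \tag{A6}$$

We use the following consequence of Markov's inequality and the Borel–Cantelli lemma. If at most $N^C$ rvs have $L^q$ norms bounded by $C_qx_N$ for every $q$, then their maximum is a.s. at most $N^{o(1)}x_N$. The moment bounds below are applied with every deterministic value $n\in[cN,N]$ in the tuning constants. The resulting almost sure bounds then hold at the random value of $n$.

**Lemma A.4:** *Let $q\ge2$ be an even integer.*

*(i) If $|g|\le1$ and $g$ is $N$-Lipschitz, then*
$$\Big\|\sum_{t\le N}\{g(X_t)-\mathbb Eg(X_0)\}\Big\|_q\le C_q(\log N)^2\{1+N\,\mathbb Eg(X_0)^2\}^{1/2}.$$

*(ii) Let $g$ be bounded by one and 1-Lipschitz in its first two arguments. Put $g_t:=g(W_t,W_{t+1},B_t,B_{t+1})$. Then, for deterministic $\kappa_t$,*
$$\Big\|\sum_{t\le N}\kappa_t(g_t-\mathbb Eg_t)\Big\|_q\le C_q\Big(\sum_t\kappa_t^2\Big)^{1/2}.$$

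**Proof:** (i) For associated rvs $(U_j)$ and Lipschitz functions $g_1,g_2$ of disjoint finite subfamilies,
$$|\operatorname{cov}(g_1,g_2)|\le\sum_{i,j}\operatorname{Lip}_i(g_1)\operatorname{Lip}_j(g_2)\operatorname{cov}(U_i,U_j)$$
(Bulinski and Shashkin 2007, Chapter 1, Theorem 5.3).

Split the sum into residue classes modulo $\lceil\log^2N\rceil$, and expand the $q$th power of the sum over one class. In each product, separate the factors belonging to distinct dates one at a time. By **R**, the total difference from the independent case is at most $C_qN^{q+2}e^{-\gamma\log^2N}=O(1)$. Rosenthal's inequality within each class and Minkowski's inequality over the classes give the result.

(ii) The sum is a function of the independent bounded rvs $\varepsilon_0$ and $(e_j,B_j)$, $1\le j\le N+1$. Changing the one with index $j$ alters the sum by at most $C\sum_{t\ge j-1}|\kappa_t|\phi^{t-j}$. By Young's convolution inequality, the squares of these bounds add up to at most $C\sum_t\kappa_t^2$. The bounded differences inequality gives the result. ■

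**Lemma A.5:** *Almost surely, $\sup_x|\tilde m_n(x)-m(x)-b_n|\preceq r_n$.*

**Proof:** For a cube $Q$, let $\mathbf z_t$ be the vector of monomials of degree less than $s$ in $X_t$, after rescaling $Q$ to $[0,1]^d$.

Apply Lemma A.4(i) to a Lipschitz bump above $\mathbb I_Q$. Apply it also to products of two monomials and a rescaled Lipschitz bump below $\mathbb I_Q$. The quantity $Nh_n^d$ grows like a power of $N$. So, by **D1**, almost surely for large $N$ and all $Q$:

- at most $CNh_n^d$ of $X_1,\dots,X_N$ lie in $Q$;
- the smallest eigenvalue of $\sum_{t:X_t\in Q}\mathbf z_t\mathbf z_t^\top$ is at least $cNh_n^d$.

Let $R_Q$ be $b_n$ plus the Taylor polynomial of $m$ at a point $x_Q\in Q$. For $X_t\in Q$,
$$Y_t-R_Q(X_t)=W_t+O(h_n^s).$$
The weights in (2) are proportional to $\kappa_te^{\lambda_nW_t}$, where $\kappa_t:=e^{\lambda_n\{m(X_t)-m(x_Q)\}}\to1$ uniformly. By (A6), a sum over the kept dates in the normal equations differs by $O(1)$ from the same sum over all dates with $B_t=1$.

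Apply Lemma A.4(ii) conditionally on the covariates. The weighted Gram matrix has smallest eigenvalue at least
$$cpM(\lambda_n)Nh_n^d-n^{o(1)}(Nh_n^d)^{1/2}\ge n^{-o(1)}Nh_n^d.$$
Since $\mathbb E(W_0e^{\lambda_nW_0})=0$, we also have
$$\Big|\sum_{t:X_t\in Q}\kappa_tB_te^{\lambda_nW_t}\{Y_t-R_Q(X_t)\}\mathbf z_t\Big|\preceq(Nh_n^d)^{1/2}+Nh_n^{d+s}.$$
The rescaled coefficients of $\tilde m_n-R_Q$ are therefore $\preceq(Nh_n^d)^{-1/2}+h_n^s\preceq r_n$. When $d=0$, the same argument applies with one cube and no Taylor remainder. ■

**Proof of Theorem 3.2:** Let $\Pi_n$ be the empirical law of the pairs $(W_{t_i},W_{t_{i+1}})$, $i<n$. We check the conditions of Lemma A.3, with $\eta_n=r_n$, for almost every realisation. On $\Omega$ we have $|\mu|\le2A$ and $0\le\mu'\le4A^2$.

*Conditions (a) and (b).* The first is immediate. The second holds because, for each $\delta>0$, the kept dates with $\varepsilon_t\ge b-\delta$ have positive frequency.

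*Condition (c).* By (A6),
$$\sum_{i<n}\{v(W_{t_{i+1}})-v(W_{t_i})\}^2\ge\sum_{t<N}B_tB_{t+1}\,g_v(W_t,W_{t+1}).$$
Normalise $v$ so that $\sup_I|v'|=1$. Then $g_v$ is bounded and Lipschitz on $I^2$, with constants independent of $v$.

Approximate $g_v$ to within $CN^{-1/8}$ by its piecewise bilinear interpolant on a grid of mesh of order $N^{-1/8}$. This uses $O(N^{1/4})$ fixed hat functions, each with Lipschitz constant $O(N^{1/8})$. Applying Lemma A.4(ii) to these hat functions gives, uniformly in $v$,
$$\frac1{N-1}\sum_{t<N}B_tB_{t+1}\,g_v(W_t,W_{t+1})-p^2\mathcal E(v)\preceq N^{-1/8}.$$
This proves (c).

*Condition (d) for $\omega_n$.* Let $W_t^-$ be the last kept value before date $t$. Multiplying (5) by $a(W_{t_i})$, summing over $i$ and using (A6), we get
$$(n-1)\int a(w)\{f_\lambda(z)+u_\lambda(z)-u_\lambda(w)\}\,\mathrm d\Pi_n=\sum_{t_1<t\le t_n}a(W_t^-)Z_t+O(1).$$
For real $y$, put
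$$S(y):=\max_{k\le N}\Big|\sum_{t_1<t\le k}\mathbb I\{W_t^->y\}Z_t\Big|.$$
The inner sums form a martingale for the filtration generated by all the covariates and by $(e_j,T_j)_{j\le t}$. Its increments are bounded by $n^{o(1)}$. Burkholder's inequality gives $\|S(y)\|_q\le C_qN^{1/2+o(1)}$ uniformly in $y$.

Writing $a$ as an integral of indicators shows that, for large $n$,
$$\sup_a\Big|\sum_{t_1<t\le t_n}a(W_t^-)Z_t\Big|\le S(-A_1)+\int_{-A_1}^1S(y)\,\mathrm dy.$$
By Minkowski's inequality, the right-hand side satisfies the same moment bound. The derivatives of $f_\lambda$ and $u_\lambda$ with respect to $\lambda$ are $\preceq1$ on $I$, so a grid of mesh $1/N$ in $\lambda$ suffices. We conclude that $\Gamma_n(\omega_n,\Pi_n)\preceq n^{-1/2}$ a.s.

*Condition (d) for $\hat\omega_n$.* By Lemma A.5, $\max_i|\hat W_i-W_{t_i}|\preceq r_n$. Differentiating (3) in $w$ then gives, uniformly in $\omega\in\Omega$,
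$$|\Gamma_n(\omega,\hat\Pi_n)-\Gamma_n(\omega,\Pi_n)|\preceq\sigma_n(\omega)^2r_n. \tag{A7}$$
The criterion (6) is therefore $\preceq r_n$ at $\omega_n$, and hence also at $\hat\omega_n$. This gives first $\sigma_n(\hat\omega_n)\preceq1$ and then, by (A7), $\Gamma_n(\hat\omega_n,\Pi_n)\preceq r_n$.

Lemma A.3 now yields
$$|\hat\varphi-\phi|+|\hat p-p|+\sup_{[1,\bar\lambda_n]}|\hat\mu-\mu|\preceq r_n. \tag{A8}$$

*Extrapolation to zero.* Put
$$\Psi:=M\hat M(\hat\mu-\mu)=M\hat M'-\hat MM'.$$
Both stationary laws are supported in $[-2A,2A]$, so $|\Psi^{(j)}|\le C^{j+1}$ on $[0,2]$.

Interpolate $\Psi$ at the points $1+j/J$, $0\le j\le J$. On $[0,1]$, the absolute values of the Lagrange basis polynomials sum to at most $(4J)^J/J!\le(4e)^J$. Hence
$$\sup_{[0,1]}|\Psi|\le(4e)^J\sup_{[1,2]}|\Psi|+\frac{C^J}{J!}.$$
Take $J=\lceil2\log n/\log\log n\rceil$, so that $C^J=n^{o(1)}$ and $J!=n^{2+o(1)}$. With (A8), we obtain
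$$\sup_{[0,\bar\lambda_n]}|\hat\mu-\mu|\preceq r_n. \tag{A9}$$

*The three estimators.* Since $\mu(0)=-b_n$, Lemma A.5 and (A9) give $\sup_x|\hat m_n(x)-m(x)|\preceq r_n$.

Integrating (A9) gives $\hat M(\lambda_n)/M(\lambda_n)-1\preceq r_n$. By Lemma A.4(ii), Lemma A.5 and (A6),
$$\frac{\sum_ie^{\lambda_n\hat W_i}}{NpM(\lambda_n)}-1\preceq r_n.$$
With (A8), these two bounds give the assertion on $\hat N$.

Finally, (A9) shows that the moment generating function of $\hat H_n$ converges to that of $H$ on $[0,1]$. The supports are uniformly bounded, so $\hat H_n\to H$ weakly. For bounded innovations, (A1) applies to $\varepsilon_0$ itself. Thus $H$ is continuous, and the convergence is uniform. ■

**Proof of Theorem 3.3:** (i) By translation, assume that $a_G=0$. Let the $U_t$ be uniform on $[0,1]$ and the $\xi_t$ be fair Bernoulli rvs, all independent. Put
$$Y_t:=\sum_{j=0}^qa_j(U_{t-j}-D\xi_{t-j}),\qquad D>\frac{\sum_ja_j}{\min_ja_j}.$$
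Every response involving some $\xi_{t-j}=1$ is negative, and so is hidden. The other responses do not depend on $D$. The data are therefore the same for all such $D$, while $m=(1-D)\sum_ja_j/2$. Assumption **V** holds because the upper endpoint of $Y_t$ is $\sum_ja_j>0$.

(ii) This is the usual two-point argument (cf. Stone 1980). Let $h=N^{-1/(2s+d)}$, $m_0=0$ and $m_1(x)=c_0h^sg((x-x_0)/h)$. Here $x_0$ is the centre of the cube, and $g\ge0$ is a smooth, compactly supported function with $g(0)=1$. For small $c_0$, both functions lie in the unit Hölder ball.

Reveal the complete data together with $\varepsilon_0$. Given $\varepsilon_0$ and the covariates, the rvs $Y_1-\phi\varepsilon_0$ and $Y_t-\phi Y_{t-1}$, $2\le t\le N$, are independent translates of the innovations. A translation by $y$ changes the innovation law by at most $Cy^2$ in squared Hellinger distance.

The squared Hellinger distance between the two laws of the data is thus at most
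$$C\sum_{t\le N}\mathbb E\,m_1(X_t)^2\le Cc_0^2Nh^{2s+d}=Cc_0^2.$$
For small $c_0$, their total variation distance is at most $1/2$. Since $m_1(x_0)-m_0(x_0)=c_0h^s$, the assertion follows with $c=c_0/2$. ■
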